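# Privately Learning Pseudo-half-spaces from $\mathrm{poly}(d)\cdot\log\log|\mathcal X|$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-half-spaces are the regions of an oriented matroid. They intersect the way half-spaces do, but they may be curved and they come without coordinates. We prove that the pseudo-half-spaces of every loopless oriented matroid of rank $d$ on a finite domain $\mathcal X$ can be properly learned, in the realizable setting and with approximate differential privacy, from $\mathrm{poly}(d)\cdot\log\log|\mathcal X|$ examples at fixed accuracy and privacy parameters. To our knowledge, the best previous bound for these classes was the generic $O(d\log|\mathcal X|)$. The main tool is a replacement argument, which lets independent samples, of a size that does not depend on $|\mathcal X|$, produce short lists with a useful element in common. The result concerns sample complexity only, and it does not reach the $\log^*|\mathcal X|$ dependence known for straight half-spaces.

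**Keywords:** Differential Privacy, Computational Learning Theory, Sample Complexity, Half-spaces, Oriented Matroids

## 1. Introduction

A model trained on personal records should reveal little about any one of them. Differential privacy (Dwork et al., 2006) makes this requirement precise, and private learning (Kasiviswanathan et al., 2011) asks how many examples it costs. Half-spaces are a central test case. For them, the generic logarithmic dependence on the domain size can be almost entirely removed, and it is natural to ask which of their properties is responsible.

Huang et al. (2024) proposed an appealing picture. They view the half-planes through the origin as a circle and search along it. In higher dimensions they fix one angle at a time. Their algorithm is not private, as Nissim et al. (2025) showed. However, their picture hardly uses linearity: the circle needs only a cyclic order, and the angles are curved coordinates. This suggests that the way half-spaces intersect may already be enough for privacy.

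Oriented matroids are the standard model of exactly this intersection structure. They describe arrangements of possibly curved equators on a sphere that meet topologically as flat ones do (Folkman and Lawrence, 1978). Each equator is a point of the domain, and each region of the arrangement is a classifier, which we call a *pseudo-half-space*. We prove the following.

**Main result: (informal)** For every loopless oriented matroid of rank $d$ on a finite domain $\mathcal X$, its pseudo-half-spaces have a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner, in the realizable setting, with sample complexity
$$\frac{d^{11}\,(d+\log\log|\mathcal X|)}{\alpha\epsilon}\cdot\mathrm{polylog}\frac{2d}{\alpha\beta\epsilon\delta}.$$

The learner repeatedly finds an equator that passes through an accurate classifier, and restricts the search to it. To find one, order the domain randomly and consider the first element that distinguishes two accurate vertices of the arrangement, each spanned by its own examples. If one example varies, one vertex moves around a circle, and the first distinguishing element changes only $O(d\log|\mathcal X|)$ times. We use this to replace the examples, one at a time, by substitutes that an *independent* sample can list. Most samples therefore list the same element, and it can be selected privately.

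### 1.1. Related Work

Every finite class $\mathcal C$ is privately learnable from $O(\log|\mathcal C|)$ examples (Kasiviswanathan et al., 2011), which is $O(d\log|\mathcal X|)$ for pseudo-half-spaces. Moran and Yan (2026) obtain a bound nearly linear in the Littlestone dimension. That dimension is $\Omega(\log|\mathcal X|)$ for an oriented matroid without loops or parallel elements. Our dependence on $|\mathcal X|$ is exponentially smaller than in either bound.

#### 1.1.1. Privately Learning Thresholds

Beimel et al. (2013) learned thresholds from $2^{O(\log^*|\mathcal X|)}$ examples, and Cohen et al. (2023) reached $\tilde O(\log^*|\mathcal X|)$. For small $\delta$, a lower bound of $\Omega(\log^*|\mathcal X|)$ holds (Bun et al., 2015; Alon et al., 2019).

#### 1.1.2. Privately Learning Half-spaces

Beimel et al. (2019) and Kaplan et al. (2020) learn half-spaces one coordinate at a time. Over a grid of side $X$, Nissim et al. (2025) obtained $\tilde O(d^{5.5}\log^*X)$, and Karni and Tsfadia (2026) obtained $\tilde O(d^{2.5}\log^*X)$. For straight half-spaces these bounds are better than ours.

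All of these algorithms sweep the parameter space by parallel hyperplanes. From rank four on, an oriented matroid need not admit the required sweeps (Björner et al., 1999, Section 10.5).

Nor can pseudo-half-spaces be straightened in a slightly larger dimension, as a counting argument in the style of Fox et al. (2024) shows. Take $N$ points and $N$ lines with $\Omega(N^{4/3})$ incidences, and at each incidence bend the line to either side of the point. This gives $2^{\Omega(N^{4/3})}$ sign matrices of pseudo-half-planes. Half-spaces in dimension $s$ give only $2^{O(sN\log N)}$ such matrices (Alon et al., 1985). Thus some classes of rank three need dimension $\Omega(N^{1/3}/\log N)$.

### 1.2. Other Related Works

Gärtner and Welzl (1994) and Chepoi et al. (2022) study oriented matroids as concept classes, and Zhang (2026) bounds their list replicability number. Stemmer and Tsfadia (2026) show that bounded VC dimension alone does not give log-star private sample complexity.

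We borrow several ideas. Ghazi et al. (2021) obtain private learners from lists with a common element. Yan (2026) reduces the dimension along the hyperplane of a disputed point in private prediction. Taking the first element in a random order is min-wise hashing (Broder, 1997), and we count its changes by backwards analysis (Seidel, 1993). The new ingredient is the replacement argument of Lemmas 10 and 13.

### 1.3. Organization

Section 2 collects definitions and known tools. Section 3 gives the learner, first treating a single circle and then arbitrary rank. Section 4 discusses what remains open.

## 2. Preliminaries

Throughout, $\mathcal X$ is a finite domain of size $N\ge4$, and logarithms are to base 2. Examples are drawn from a distribution $\mu$ on $\mathcal X\times\{-1,1\}$. For a sign vector $V\in\{-1,0,1\}^{\mathcal X}$, put
$$\mathrm{Bad}(V)=\{(x,y):V_x=-y\},\qquad \mathrm{err}(V)=\mu(\mathrm{Bad}(V)).$$
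Thus a zero entry does not count as a mistake. The *composition* $V\circ W$ equals $V$ where $V$ is nonzero, and $W$ elsewhere.

### 2.1. Private Learning

**Definition 1 (Differential privacy; Dwork et al., 2006)** *An algorithm $A$ is $(\epsilon,\delta)$-differentially private if $\Pr[A(S)\in\mathcal E]\le e^\epsilon\Pr[A(S')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all inputs $S,S'$ that differ in one record.*

**Definition 2 (PAC learning)** *An algorithm is an $(\alpha,\be{}ta)$-PAC learner for $\mathcal C\subseteq\{-1,1\}^{\mathcal X}$ if the following holds whenever some member of $\mathcal C$ has error zero under $\mu$. Given independent examples from $\mu$, with probability at least $1-\beta$ it returns $H\in\{-1,1\}^{\mathcal X}$ with $\mathrm{err}(H)\le\alpha$. It is proper if it always returns a member of $\mathcal C$.*

Privacy is required on all inputs, including those that are not realizable. We use two standard sampling bounds.

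**Lemma 3 (Sampling)** *Let $\mathcal R$ be a family of events in a finite probability space.*

*(a) (Blumer et al., 1989) Suppose $\mathcal R$ has at most $\Pi(s)$ traces on any $s$ points. For $k\ge8/\eta$, the probability that $k$ independent draws all miss some member of measure greater than $\eta$ is at most $2\Pi(2k)2^{-\eta k/2}$.*

*(b) (Li et al., 2001; Har-Peled and Sharir, 2011) Suppose $\mathcal R$ has VC dimension at most $v\ge1$, and $0<\tau<\alpha<1$. With probability at least $0.99$, a sample of size $O(\alpha\tau^{-2}v\log(2/\alpha))$ satisfies*
$$|\hat p-p|\le\tau\max\{1,p/\alpha\}$$
*for every member of $\mathcal R$, where $p$ is its measure and $\hat p$ its empirical measure.*

### 2.2. Private Selection from Lists

Our only privacy primitive is the choosing mechanism.

**Lemma 4 (Choosing mechanism; Beimel et al., 2013; Bun et al., 2015)** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta,\beta\in(0,1)$, and let the input consist of*
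$$m\ge\frac C\epsilon\log\frac{2\lambda}{\beta\epsilon\delta}$$
*records, each a list of at most $\lambda$ items. There is an $(\epsilon,\delta)$-differentially private algorithm that returns an item or $\bot$. If some item lies in at least $0.9m$ lists, then with probability at least $1-\beta$ it returns an item lying in at least $m/2$ lists.*

## 3. Privately Learning Pseudo-half-spaces

**Definition 5 (Oriented matroid)** *An oriented matroid on $\mathcal X$ is a set $\mathcal L\subseteq\{-1,0,1\}^{\mathcal X}$ of covectors that contains $0$, is closed under negation and composition, and satisfies the following elimination axiom. If $V,W\in\mathcal L$ and $V_eW_e=-1$, then some $U\in\mathcal L$ has $U_e=0$, and has $U_x=(V\circ W)_x$ whenever $V_xW_x\ne-1$. A loop is an element on which every covector vanishes.*

**Definition 6 (Pseudo-half-space)** *The pseudo-half-spaces, or topes, of a loopless oriented matroid are its covectors with no zero entry.*

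For $\mathcal X\subset\mathbb R^d$, the sign vectors of linear functions form an oriented matroid, and we recover ordinary half-spaces. The following facts hold in general.

**Lemma 7 (Björner et al., 1999)** *The zero sets of the covectors of $\mathcal L$ are the flats of a matroid on $\mathcal X$. This defines rank, span and independence. Let $r$ be the rank of $\mathcal L$.*

*(a) For $A\subseteq\mathcal X$, the covectors that vanish on $A$ form an oriented matroid $\mathcal L/A$ on $\mathcal X$. It has rank $r-\mathrm{rank}(A)$, and its loops are the span of $A$.*

*(b) Setting all entries outside $A$ to zero gives an oriented matroid $\mathcal L|A$ on $\mathcal X$, of rank $\mathrm{rank}(A)$.*

*(c) If $r=1$, then $\mathcal L=\{0,V,-V\}$. Hence, for any $r\ge1$, exactly two nonzero covectors $\pm V$ vanish on each independent set of size $r-1$. We call them vertices.*

*(d) For every nonzero covector $U$, there is a vertex $V$ with $V_x\in\{0,U_x\}$ for all $x$.*

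*(e) If $r=2$, there are vectors $\mathbf a_x\in\mathbb R^2$ such that the covectors are exactly the sign vectors $V(\mathbf u)=(\mathrm{sign}\langle\mathbf a_x,\mathbf u\rangle)_{x\in\mathcal X}$ for $\mathbf u\in\mathbb R^2$.*

**Lemma 8** *Let $\mathcal L$ have rank $r$, where $1\le r\le d$.*

*(a) For any covectors $V^1,\dots,V^s$, there are at most $(4s+4)^{2d+1}$ distinct patterns $(V^1_x,\dots,V^s_x)$ with $x\in\mathcal X$.*

*(b) The family $\{\mathrm{Bad}(V):V\in\mathcal L\}$ has VC dimension $O(d)$.*

**Proof** Fix a covector $H$ of maximal support. Every covector $V$ is the average of the two maximal covectors $V\circ H$ and $V\circ(-H)$.

Delete the loops and keep one element of each parallel class. The maximal covectors now form a class of VC dimension $r$, which is contained in an ample class of VC dimension $r$ (Chepoi et al., 2022). An ample class of VC dimension $r$ has dual VC dimension at most $2r+1$ (Chase et al., 2024).

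By Sauer's lemma, the kept elements have at most $(2s+1)^{2r+1}$ patterns on $2s$ maximal covectors. The pattern of a deleted element is either zero or, up to sign, that of a kept element. This proves (a).

On $s\ge d$ examples, Sauer's lemma bounds the number of traces of the sets $\mathrm{Bad}(V)$ by $(es/d)^{2d}$. This proves (b). ■

### 3.1. Pseudo-half-spaces in Two Dimensions

Until the end of Lemma 13, fix an oriented matroid $\mathcal L$ of rank $r$, where $2\le r\le d$. It may have loops. Fix also a basis $\mathcal B$ of its matroid.

For each independent set $A$ of size $r-2$, the contraction $\mathcal L/A$ has rank two. We fix a representation as in Lemma 7(e), let $\mathbf u$ range over the unit circle, and call this the *circle of $A$*. Here $\mathbf a_x=0$ exactly when $x$ is in the span of $A$. Otherwise, the vertices that vanish on $A\cup\{x\}$ are $\pm V(\mathbf u)$, where $\mathbf u\perp\mathbf a_x$.

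Given an ordering $e_1,\dots,e_N$ of $\mathcal X$, such a set $A$, and a vertex $W$ of $\mathcal L$, define
$$C_j=\{\mathbf u:\ V(\mathbf u)_{e_i}=W_{e_i}\text{ for all }i\le j\},\qquad 0\le j\le N.$$
These subsets of the circle decrease with $j$. Let $R(A,W)$ be the number of indices $j$ for which $C_j\ne C_{j-1}$.

**Lemma 9** *Some ordering satisfies $R(A,W)\le(2d+2)\log(N+1)$ for all $A$ and $W$.*

**Proof** Fix $A$ and $W$. For $I\subseteq\mathcal X$, let $C(I)$ be the set of unit vectors $\mathbf u$ for which $V(\mathbf u)$ agrees with $W$ on $I$. Call $e\in I$ *essential* if $C(I\setminus\{e\})\ne C(I)$.

At most four elements of $I$ are essential. Otherwise, take five of them, and for each one take a witness $\mathbf u_e\in C(I\setminus\{e\})\setminus C(I)$. The witnesses are distinct. Some three consecutive witnesses span an arc of length at most $4\pi/5$, so the middle one, say $\mathbf u_e$, is a positive combination of the other two. Both of those have sign $W_e$ at $e$. Therefore $\mathbf u_e$ does too, a contradiction.

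Choose a uniformly random ordering and reveal it backwards. Given $e_{j+1},\dots,e_N$, all changes after index $j$ are determined, and $e_j$ is uniform among the remaining $j$ elements. Thus $C_j\ne C_{j-1}$ has conditional probability at most $4/j$. Hence
$$\mathbb E\,2^{R(A,W)}\le\prod_{j=1}^N(1+4/j)\le(N+1)^4.$$
There are at most $N^{r-2}\cdot2N^{r-1}$ pairs $(A,W)$. So some ordering has $\sum_{A,W}2^{R(A,W)}\le(N+1)^{2d+2}$. ■

Fix such an ordering. It depends on $\mathcal L$ but not on the data. For vertices $V,W$, define
$$\kappa(V,W)=\begin{cases}\text{the first }e\text{ with }V_e\ne W_e,&\text{if }W\ne\pm V,\\ \text{the first non-loop }e\text{ with }V_e=0,&\text{if }W=\pm V.\end{cases}$$
This is always a non-loop, and $\kappa(V,W)=\kappa(W,V)=\kappa(-V,-W)$.

Let $K=2r-2$. Suppose each half of a tuple $(x_1,\dots,x_K)$ consists of $r-1$ distinct independent elements. Let $\pm V$ and $\pm W$ be the vertices that vanish on the first and second half, respectively, and put
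$$\rho(x_1,\dots,x_K)=\{\kappa(V,W),\ \kappa(-V,W)\}.$$
This set does not depend on the choice of signs. For all other tuples, put $\rho=\emptyset$.

The next lemma says that $\rho$ needs very little information about any one of its arguments. Let $\Lambda=4(2d+2)\log(N+1)+4$.

**Lemma 10** *Fix all but one argument of $\rho$. There is a set $\mathcal T$ of at most $\Lambda$ covectors, called the tests for these fixed arguments, with the following property. For every $x\in\mathcal X$ there are $P,P'\in\mathcal T$ such that*
$$P_z=P_x\ \text{ and }\ P'_z=P'_x\quad\Longrightarrow\quad\rho(\dots,z,\dots)=\rho(\dots,x,\dots).$$

**Proof** By symmetry, let the free argument be in the first half. If the fixed arguments in either half are repeated or dependent, then $\rho$ is always empty, and we take $\mathcal T=\{0\}$. Otherwise, let $A$ be the other $r-2$ elements of the first half, and let $W$ be a vertex of the second half.

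On the circle of $A$, each $C_j$ is the whole circle, an arc, or a set of at most two points. So it has at most two boundary points. Let $\mathcal P$ consist of the boundary points of all the $C_j$, their negatives, and the four points $(\pm1,0),(0,\pm1)$. Then $|\mathcal P|\le\Lambda$ by Lemma 9. Put $\mathcal T=\{V(\mathbf p):\mathbf p\in\mathcal P\}$.

If $V(\mathbf u)=W$, then $W$ vanishes on some element outside the span of $A$. In that case $C_N$ is finite, so $\mathbf u\in\mathcal P$. Since $\mathcal P$ is symmetric, $V(\mathbf u)\ne\pm W$ for all $\mathbf u\notin\mathcal P$. For such $\mathbf u$ we have $\kappa(V(\mathbf u),W)=e_j$, where $j$ is the first index with $\mathbf u\notin C_j$. This index is constant on each open arc between consecutive points of $\mathcal P$.

Given $x$, choose consecutive points $\mathbf p,\mathbf p'\in\mathcal P$ whose closed arc contains a zero of $\langle\mathbf a_x,\cdot\rangle$. They are linearly independent. Put $P=V(\mathbf p)$ and $P'=V(\mathbf p')$, and let $z$ have the same two signs as $x$.

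- If both signs are zero, then $\mathbf a_x=\mathbf a_z=0$, and both values of $\rho$ are empty.
- If exactly one is zero, then $x$ and $z$ determine the same pair of vertices.
- Otherwise the two signs are opposite. Then $\langle\mathbf a_x,\cdot\rangle$ and $\langle\mathbf a_z,\cdot\rangle$ each have one zero in this open arc and one in the antipodal arc. The two values of $\kappa$ therefore coincide. ■

We also need to move a vertex onto the equator of a sampled point without making many new mistakes.

**Lemma 11** *Let $U$ be a vertex that vanishes on an independent set $A_0$ with $|A_0|\le r-2$, and let $T$ consist of $D$ independent examples. As a function of $U,A_0,T$, one can choose a point $x$ from $T$ or $\mathcal B$, outside the span of $A_0$, and a vertex $U'$ vanishing on $A_0\cup\{x\}$, such that*
$$\mathbb E\,\mu\big(\mathrm{Bad}(U')\setminus\mathrm{Bad}(U)\big)\le\frac1{D+1}.$$

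**Proof** Without looking at $T$, extend $A_0$ to an independent set $A$ of size $r-2$ inside the zero set of $U$. On the circle of $A$, write $U=V(\mathbf u_0)$, and let $\mathbf u_\phi$ be $\mathbf u_0$ rotated by $\phi$.

If $\mathbf a_z\ne0$, let $\phi(z)\in[0,\pi)$ be the angle at which $\langle\mathbf a_z,\mathbf u_\phi\rangle=0$. Otherwise, let $\phi(z)=\infty$. Choose $x$ to minimize $\phi$ among the points of $T$ and $\mathcal B$. The minimum is finite because $\mathcal B$ is a basis. Put $U'=V(\mathbf u_{\phi(x)})$.

An example $(z,y)$ in $\mathrm{Bad}(U')\setminus\mathrm{Bad}(U)$ has $\phi(z)<\phi(x)$. By exchangeability, a fresh example has a strictly smaller angle than all $D$ examples of $T$ with probability at most $1/(D+1)$. ■

### 3.2. Pseudo-half-spaces in High Dimensions

For a non-loop $e$, define the least error available on its equator by
$$q(e)=\min\{\mathrm{err}(V):\ V\in\mathcal L,\ V\ne0,\ V_e=0\}.$$
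Fix $\tau\in(0,1)$ and put $D=\lceil200d/\tau\rceil$. We first describe a random experiment that produces an element with small $q$. It is used only in the analysis.

**Lemma 12** *Suppose some nonzero covector has error at most $\gamma$. Let $T_1,\dots,T_K$ be independent samples of size $D$. There are rules that choose $x_j$ from the points of $T_j$ or $\mathcal B$, as a function of $T_1,\dots,T_j$, with the following property. With probability at least $0.99$, the set $\rho(x_1,\dots,x_K)$ contains an element $e$ with $q(e)\le\gamma+\tau$.*

**Proof** By Lemma 7(d), some vertex $U$ has error at most $\gamma$. Starting from $U$ and $A_0=\emptyset$, apply Lemma 11 successively with $T_1,\dots,T_{r-1}$. This gives independent points $x_1,\dots,x_{r-1}$ and a vertex $V$ that vanishes on them. Starting again from $U$, use the remaining samples to obtain $x_r,\dots,x_K$ and a vertex $W$.

The expected measure of $(\mathrm{Bad}(V)\cup\mathrm{Bad}(W))\setminus\mathrm{Bad}(U)$ is at most $K/(D+1)\le\tau/100$. By Markov's inequality, with probability at least $0.99$,
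$$\mu(\mathrm{Bad}(V)\cup\mathrm{Bad}(W))\le\gamma+\tau.$$

Let $e=\kappa(V,W)$. If $V_e=0$ or $W_e=0$, we are done. Otherwise, $W\ne\pm V$ and $V_eW_e=-1$, so elimination gives a covector $Z$ with $Z_e=0$.

By Lemma 7(c), $W$ is nonzero at some zero of $V$, so $Z\ne0$. At a point where $V$ and $W$ have opposite signs, one of them errs on either label. At every other point, $Z$ agrees with one of them. Hence $\mathrm{Bad}(Z)\subseteq\mathrm{Bad}(V)\cup\mathrm{Bad}(W)$. ■

We now show that an independent sample can list the outcome of this experiment without seeing $T_1,\dots,T_K$. Put $\eta=1/(400d)$, and choose an integer $k=O(d^2\log 2d)$ such that
$$k\ge8/\eta\qquad\text{and}\qquad 2(16k+4)^{2d+1}2^{-\eta k/2}\le\eta.$$

```
Algorithm 1: MakeList(L, S)
Input: an oriented matroid L of rank r ≥ 2, and at least K²kD examples S
Take disjoint parts S_1, ..., S_K of S, each of size kKD;
Y_j ← the points of S_j together with the basis B, for each j;
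Z_0 ← {empty tuple};
for j = 1, ..., K do
    Z_j ← {};
    for (z_1, ..., z_{j-1}) in Z_{j-1} do
        Collect the tests of Lemma 10 for (z_1, ..., z_{j-1}, · , y),
            over all y in (Y_j)^{K-j};
        Partition X by the sign patterns on the collected tests;
        For each class, with first element z, add (z_1, ..., z_{j-1}, z) to Z_j;
    end
end
return the union of ρ(z) over z in Z_K
```

**Lemma 13** *On every input, Algorithm 1 returns at most $\lambda$ elements, where*
$$\log\lambda=O\big(d^2\log\log N+d^3\log(2d/\tau)\big).$$
*Suppose some nonzero covector has error at most $\gamma$. Then there is a fixed non-loop $e^*$ with $q(e^*)\le\gamma+\tau$ that belongs to the output with probability at least $0.98$ over independent examples from $\mu$.*

**Proof** For each prefix, the algorithm collects at most $\Lambda(kKD+d)^K$ tests. By Lemma 8(a), the output has size at most
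$$2\big(4\Lambda(kKD+d)^K+4\big)^{(2d+1)K}.$$
Since $K\le2d$ and $\Lambda=O(d\log N)$, the first claim follows.

For the second claim, run the experiment of Lemma 12 independently of $S$. Define $z_1,\dots,z_K$ recursively. In the partition made for the prefix $z_{<j}$, let $z_j$ be the first element of the class containing $x_j$. Then $(z_1,\dots,z_K)\in Z_K$. Moreover, $z_j$ depends only on $T_1,\dots,T_j$ and $S_1,\dots,S_j$. We claim that for each $j$,
$$\Pr\big[\rho(z_{<j},z_j,x_{>j})\ne\rho(z_{<j},x_j,x_{>j})\big]\le2\eta.\tag{1}$$

Condition on $T_1,\dots,T_j$ and $S_1,\dots,S_{j-1}$. This fixes $z_{<j}$ and $x_j$. Let $\nu$ be the conditional law of the continuation $x_{>j}$.

Split $S_j$ into $k$ groups, each consisting of $K$ samples of size $D$. Continue the experiment separately on each group, using its samples in place of $T_{j+1},\dots,T_K$. This gives independent draws $y^1,\dots,y^k$ from $\nu$, all lying in $Y_j^{K-j}$. The algorithm does not know which tuples they are, but it has collected the tests for every such tuple.

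For a continuation $y$, fix the two tests $P^y,P'^y$ that Lemma 10 provides for the value $x_j$ in $(z_{<j},\cdot,y)$. For $z\in\mathcal X$, define
$$R_z=\{y:\ (P^y_z,P'^y_z)\ne(P^y_{x_j},P'^y_{x_j})\}.$$
The family $\{R_z\}$ does not depend on $S_j$. The trace of $R_z$ on $s$ continuations is determined by the signs of $z$ on $2s$ covectors. By Lemma 8(a), there are at most $(8s+4)^{2d+1}$ such traces.

Since $z_j$ and $x_j$ agree on all collected tests, $R_{z_j}$ contains none of $y^1,\dots,y^k$. By Lemma 3(a), $\nu(R_{z_j})\le\eta$ except with probability $\eta$. The actual continuation has law $\nu$ and is independent of $S_j$. It therefore lies in $R_{z_j}$ with probability at most $2\eta$. Outside this event, Lemma 10 gives equality in (1), which proves the claim.

Summing (1) over $j$ shows that $\rho(z_1,\dots,z_K)=\rho(x_1,\dots,x_K)$ except with probability $2K\eta\le0.01$. Hence, with probability at least $0.98$, the experiment succeeds and its element $e$ is in the output. By averaging, some fixed value of $(T_1,\dots,T_K)$ has this property with probability at least $0.98$ over $S$. Let $e^*$ be its element. ■

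The lists may also contain poor elements, which we remove using the labels. From now on, fix $\alpha\in(0,1)$ and $\tau=\alpha/(3d^2)$.

We treat rank one at the same time. If $r\ge2$, the *candidates* are the non-loops, with $q$ as above. If $r=1$, the candidates are the two nonzero covectors, with $q(V)=\mathrm{err}(V)$. In both cases, $\hat q_S$ denotes $q$ computed with the empirical error on $S$.

Choose a block size $b$ that is at least $4d^2kD$ and is large enough for Lemma 3(b), applied to the family of Lemma 8(b). We may take
$$b=O\Big(\frac{d^7}\alpha\log\frac{2d}\alpha\Big).$$
With a sufficiently large absolute constant $C'$, put
$$m=\Big\lceil\frac{C'}\epsilon\log\frac{2d\lambda}{\beta\epsilon\delta}\Big\rceil.$$

```
Algorithm 2: Select(L, γ, S)
Input: an oriented matroid L of rank r with 1 ≤ r ≤ d, a bound γ, and mb examples S
Split S into m blocks S^1, ..., S^m of size b;
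for i = 1, ..., m do
    List_i ← MakeList(L, S^i) if r ≥ 2, and the two nonzero covectors if r = 1;
    Remove from List_i each candidate whose empirical q on S^i exceeds γ + 2τ;
end
return the output of the choosing mechanism on List_1, ..., List_m,
    with privacy (ε, δ) and failure probability β/(2d²)
```

**Lemma 14** *For fixed $\mathcal L$ and $\gamma$, Algorithm 2 is $(\epsilon,\delta)$-differentially private. Suppose that $\gamma+3\tau\le\alpha$, that some nonzero covector has error at most $\gamma$, and that the examples are drawn independently from $\mu$. Then, with probability at least $1-\beta/d^2$, the algorithm returns a candidate with $q\le\gamma+3\tau$.*

**Proof** One example affects only one list, and every list has at most $\lambda$ items. Privacy follows from Lemma 4.

Call a block *faithful* if the conclusion of Lemma 3(b) holds on it for all the sets $\mathrm{Bad}(V)$. On a faithful block, every candidate with $q\le\gamma+\tau$ passes the filter.

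Conversely, consider a covector whose empirical error on a faithful block is at most $\gamma+2\tau$. Its true error $p$ cannot exceed $\alpha$, since that would give $\hat p\ge p(1-\tau/\alpha)>\alpha-\tau\ge\gamma+2\tau$. Hence $p\le\gamma+3\tau$. So every candidate that passes the filter on a faithful block has $q\le\gamma+3\tau$.

If $r\ge2$, let $e^*$ be the element of Lemma 13. If $r=1$, let it be the better of the two nonzero covectors. Independently for each block, with probability at least $0.97$, the block is faithful and its filtered list contains $e^*$. By Hoeffding's inequality, this holds for at least $0.9m$ blocks except with probability $\beta/(2d^2)$.

On that event, Lemma 4 returns an item from at least $m/2$ lists, except with probability $\beta/(2d^2)$. At least one of those lists belongs to a faithful block. ■

The learner contracts selected elements until the rank is one, and then selects a sign. The resulting covector labels all points outside its zero set. The learner then repeats the procedure on that zero set.

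```
Algorithm 3: LearnPseudoHalfspace(M, S)
Input: a loopless oriented matroid M of rank d, and d²mb examples S
Split S into d² parts of size mb; each call to Select uses the next part;
H ← 0;
while the zero set G of H is nonempty do
    L ← M|G;  γ ← 0;
    while L has rank at least 2 do
        e ← Select(L, γ, next part);
        L ← L/{e};  γ ← γ + 3τ;
    end
    V ← Select(L, γ, next part);
    H ← H ∘ V;
end
return H
(If a call returns anything other than a candidate, return a fixed tope of M.)
```

**Theorem 15** *Let $\mathcal M$ be a loopless oriented matroid of rank $d$ on a finite domain $\mathcal X$ with $|\mathcal X|\ge4$, and let $\epsilon,\delta,\alpha,\beta\in(0,1)$. Algorithm 3 is a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for the pseudo-half-spaces of $\mathcal M$, with sample complexity*
$$n=O\left(\frac{d^9\log(2d/\alpha)}{\alpha\epsilon}\left(d^2\log\log|\mathcal X|+d^3\log\frac{2d}\alpha+\log\frac1{\beta\epsilon\delta}\right)\right).$$

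**Proof** Call an iteration of the outer loop a *phase*. The vector $V$ selected in a phase agrees on $G$ with some covector $\tilde V$ of $\mathcal M$. Hence $H\circ V=H\circ\tilde V$, and $H$ remains a covector.

Since $V\ne0$, the new zero set is a flat properly contained in $G$, so it has smaller rank. There are therefore at most $d$ phases, and the output is a tope. Each contraction lowers the rank by one, so a phase makes at most $d$ calls to Select. Thus $d^2mb$ examples suffice, which is the stated bound.

For privacy, a changed example belongs to the part used by at most one call. All earlier calls have the same distribution on the two inputs. Conditioned on their outputs, the affected call is $(\epsilon,\delta)$-differentially private by Lemma 14. Everything after it is post-processing that uses unchanged examples.

For accuracy, let $H^*$ be a tope with error zero. At the start of a phase, $H^*$ with its entries outside $G$ set to zero is a nonzero covector of $\mathcal M|G$ with error zero. So the hypothesis of Lemma 14 holds with $\gamma=0$.

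A successful call at rank at least two leaves a nonzero covector of $\mathcal L/\{e\}$ with error at most $\gamma+3\tau$. The hypothesis therefore holds again for the next call. Throughout a phase, $\gamma+3\tau\le3d\tau=\alpha/d$.

Each call uses fresh examples, so all calls succeed with probability at least $1-\beta$. In that case, every phase selects a vector $V$ with $\mathrm{err}(V)\le\alpha/d$. Each label of the output comes from one of these at most $d$ vectors, and hence $\mathrm{err}(H)\le\alpha$. ■

A learner for a class also learns each of its subclasses, which gives the following.

**Corollary 16** *For fixed $\epsilon,\delta,\alpha,\beta\in(0,1)$, every class contained in the topes of a loopless rank-$d$ oriented matroid on a finite domain $\mathcal X$, with $|\mathcal X|\ge4$, is privately PAC learnable, possibly improperly, from $\mathrm{poly}(d)\cdot\log\log|\mathcal X|$ examples.*

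## 4. Conclusion

The intersection structure of half-spaces, without coordinates or straightness, is enough to improve exponentially on the generic dependence on the domain size. The geometry enters in three places: contractions of rank two are circles, elimination finds a covector between two others, and the primal and dual VC dimensions are $O(d)$.

We have not determined the optimal bound. Thresholds give a lower bound of $\Omega(\log^*|\mathcal X|)$ for small $\delta$, and it remains open whether curved half-spaces are strictly harder to learn privately than straight ones. We have also not optimized the exponent of $d$ or the running time.

Finally, in a general maximum class the circles of Section 3.1 become trees. Lemma 9 can fail on a tree with many branches, so those classes need a further idea.
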